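# Causal Graphs under Nondeterminism: An Unconditional Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Giménez, and later Bäckström and Jonsson, asked which classes of causal graphs make planning tractable and which make it hard. Their answers, for classical planning, depend on unproved complexity assumptions and leave the borderline between hard and intermediate classes open. We answer both questions, without any such assumption, for fully observable nondeterministic planning with strong or strong cyclic solutions. When domain sizes are unrestricted, planning for a class of causal graphs is solvable in polynomial time if and only if its weakly connected components have bounded size. It is **EXPTIME**-complete if and only if a member of the class with a component of size at least $n$ can be generated in time polynomial in $n$. A similar criterion characterises hardness for the intermediate time classes. We then bound the domain size by a sufficiently large constant and consider classes that are subgraph-closed or SP-closed. Here planning is tractable if and only if both the indegree and the length of undirected paths are bounded. The lower bounds come from a construction in which nondeterministic outcomes force variables to synchronise although there are no arcs between them.

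## 1. Introduction

We begin with the classification problem for causal graphs and what is known about it. We then describe our results and the ideas behind them.

### 1.1 Background

The causal graph of a planning instance records which variables can influence which others. Many tractable fragments of planning are defined by restricting this graph, so it is natural to seek the complexity of planning for every class $\mathcal C$ of causal graphs.

Chen and Giménez (2010) showed that classical planning for $\mathcal C$ is tractable if the weakly connected components of the graphs in $\mathcal C$ have bounded size. They showed that it is otherwise intractable unless $\mathbf W[1]\subseteq\textbf{nu-FPT}$. Bäckström and Jonsson (2013) set out to replace this hypothesis by statements about standard complexity classes. They proved **NP**-hardness for classes with unbounded components that are *SP-closed*, which roughly means closed under taking stars and contracted paths. For classes that satisfy certain growth and density conditions, they proved that tractability would collapse the polynomial hierarchy. They also showed that components of size $n^{1/k}$, in graphs with $n$ vertices, can give **NP**-hardness, whereas polylogarithmic components cannot unless the exponential time hypothesis fails. They regarded an exact description of this borderline as unlikely.

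Both articles allow arbitrarily large variable domains. With bounded domains, more graphs become tractable. Examples are polytrees of bounded depth and acyclic graphs of bounded up-depth or down-depth (Bäckström, Jonsson, & Ordyniak, 2018a, 2018b). Acyclicity alone still leaves the problem **PSPACE**-complete (Jonsson, Jonsson, & Lööw, 2013).

Three questions thus emerge from this work. Can the tractable classes be identified without assumptions? Where exactly does hardness begin? What changes when the domains are bounded? For classical planning, the first question cannot be answered without settling whether $\mathbf P=\mathbf{PSPACE}$, since the unrestricted problem is **PSPACE**-complete (Bylander, 1994).

We study these questions for *fully observable nondeterministic* (FOND) planning, where an operator may have several outcomes. Its two standard solution concepts are strong and strong cyclic policies (Cimatti, Pistore, Roveri, & Traverso, 2003). The latter correspond to reaching the goal with probability 1 in a Markov decision process. Unrestricted planning of this kind is **EXPTIME**-complete (Littman, 1997; Rintanen, 2004). We know of no earlier classification of its causal graphs.

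### 1.2 Our Contributions

We prove the following for both solution concepts. None of the results uses a complexity assumption.

1. **Tractability** (Theorem 15). With unrestricted domains, planning for an arbitrary class $\mathcal C$ is solvable in polynomial time if and only if its components are bounded. For each individual graph whose largest component has $k$ vertices, the optimal exponent of the running time is $\Theta(k)$.

2. **The borderline** (Theorem 17 and Corollary 18). With unrestricted domains, planning for $\mathcal C$ is **EXPTIME**-complete if and only if one can generate, in time polynomial in $n$, a graph in $\mathcal C$ with a component of size at least $n$. Slower growth rates characterise hardness for smaller deterministic time classes in the same way. Every class whose components are unbounded but of subpolynomial size is provably intermediate.

3. **Bounded domains** (Theorem 24). Let the domain size be bounded by a sufficiently large constant, and let $\mathcal C$ be subgraph-closed or SP-closed. Then planning is solvable in polynomial time if and only if both the indegree and the undirected path length are bounded in $\mathcal C$. All other SP-closed classes are **EXPTIME**-complete.

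The first two results extend to maximising the goal probability (Corollary 20). The third shows that in-stars and fences, which are tractable in classical planning with bounded domains, become **EXPTIME**-complete, while out-stars remain tractable.

Deriving unconditional lower bounds from games and time hierarchies is a known method (Adachi, Iwata, & Kasai, 1984; Berkholz, 2013). The difficulty here is to play a game on an *arbitrary* weakly connected graph. In a fence, for example, half of the variables can read no other variable and the other half cannot be read, so no information seems able to travel more than one arc.

Our solution is to use no arcs at all for the simulation. Each operator gets additional outcomes that freeze its variable in a *claim* about another variable. If the operator was applied at the right moment, the claim is true and the planner wins. Otherwise the adversary picks a false claim and can keep it false forever. The arcs are needed only afterwards, to certify that some claim is true, and any orientation of a tree suffices for that.

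The closest earlier construction that we know is by Muscholl and Walukiewicz (2008). They encode alternating machines in an asynchronous product of automata, which are coordinated by a specification automaton that sees all their moves. A general causal graph has no vertex that could act as such a coordinator. The broader idea of enforcing correct play by threats is also known from defender's forcing in bisimulation games (Jančar & Srba, 2008).

Sections 2 and 3 contain definitions and the general upper bound, and Section 4 presents the constructions. The three main theorems are proved in Sections 5, 6 and 7. Section 8 discusses their limits.

## 2. Preliminaries

We follow the notation of Bäckström and Jonsson (2013) where possible. The size of the representation of an object $X$ is $\|X\|$. Running times refer to deterministic multitape Turing machines unless we say otherwise, and hardness refers to polynomial-time many-one reductions.

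### 2.1 Nondeterministic Planning

An *instance* is a tuple $\Pi=(V,\mathsf{init},\mathsf{goal},A)$. Each variable $v\in V$ has an explicitly listed finite domain $\mathsf D(v)$. A *state* assigns values to all variables and a *partial state* assigns values to some of them. The component $\mathsf{init}$ is a state and $\mathsf{goal}$ is a partial state. The states that extend $\mathsf{goal}$ are the *goal states*.

An *operator* $a\in A$ consists of a partial state $\mathsf{pre}(a)$ and a nonempty, explicitly listed set of partial states, its *outcomes*. The set $\mathsf{eff}(a)$ of variables that occur in its outcomes is assumed to be nonempty. The operator is *applicable* in the states that extend $\mathsf{pre}(a)$. The *successors* of such a state $s$ under $a$ are obtained by overwriting $s$ with one of the outcomes. We write $\langle \mathsf{pre}\,;\,v\in Y\rangle$ for the operator with one outcome $v=y$ for each $y\in Y$, and $\langle \mathsf{pre}\,;\,v=y\rangle$ if there is only one.

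A *run* starts in $\mathsf{init}$ and repeatedly passes to a successor under an applicable operator. It may be finite or infinite, but it does not continue past a goal state. We think of the operators as chosen by a *planner* and the outcomes as chosen by an *adversary*.

A *policy* $\pi$ is a partial map from states to applicable operators. It is a *strong cyclic solution* if every finite run that follows $\pi$ is an initial part of a run that follows $\pi$ and ends in a goal state. It is a *strong solution* if, in addition, no infinite run follows $\pi$. As usual for finite reachability games, a strong solution exists exactly when the planner can force a goal state, possibly using memory.

We call $\Pi$ *doomed* if the adversary has a strategy under which every run is finite and contains no goal state.

**Proposition 1.** *An instance has a strong cyclic (respectively strong) solution if and only if there are a set $R$ of states containing $\mathsf{init}$ and a function $\rho:R\to\mathbb N$ with the following property. For each non-goal state $s\in R$ there is an applicable operator such that all successors $s'$ lie in $R$ and some (respectively all) of them satisfy $\rho(s')<\rho(s)$. A doomed instance has no solution of either kind.*

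*Proof.* Given a solution $\pi$, let $R$ consist of the states on runs that follow $\pi$. Let $\rho(s)$ be the least (respectively greatest) number of steps in which $\pi$ leads from $s$ to a goal state. Conversely, the operators in the statement define a solution.

In a doomed instance, any policy played against the adversary's strategy reaches a non-goal state where the policy is undefined. □

We call such a pair $(R,\rho)$ a *ranking*.

### 2.2 Graphs

Graphs are finite and have no loops, and classes of graphs are closed under isomorphism. For a directed graph $G$, the underlying undirected graph is $U(G)$. We use three parameters:

- $\textsf{cc-size}(G)$ is the number of vertices in a largest component of $U(G)$;
- $\textsf{upath-length}(G)$ is the number of edges on a longest simple path in $U(G)$;
- $\textsf{in-deg}(G)$ is the maximum indegree.

They are extended to classes by taking the supremum. In an undirected graph, $N(v)$ is the set of neighbours of $v$.

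A *polytree* is an orientation of a tree and a *polypath* is an orientation of a path. A *fence* is a polypath whose arcs alternate in direction. The *in-star* $S_k^{\rm in}$ has $k$ vertices with one arc each into a common centre. Reversing these arcs gives an *out-star*.

A class $\mathcal C$ is *SP-closed* if, for each $G\in\mathcal C$, it contains all in-stars, out-stars and polypaths that are subgraphs of $G$, and all graphs obtained from these polypaths by contracting arcs. We call $\mathcal C$ *subgraph-closed* if it contains every weakly connected subgraph of each of its members. This is implied by the usual closure under all subgraphs.

## 3. Structurally Restricted Planning

The causal graph is defined as in classical planning, with all outcomes counted as effects.

**Definition 2.** The *causal graph* $CG(\Pi)$ has vertex set $V$. It has an arc $(u,v)$, for $u\ne v$, if some operator $a$ has $v\in\mathsf{eff}(a)$ and mentions $u$ in its precondition or in one of its outcomes.

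Fix either of the two solution concepts, and call an instance *solvable* if it has a solution of that kind. Everything below holds for both choices. The problem $\mathsf{FondExist}(\mathcal C)$ is to decide whether a given instance $\Pi$ with $CG(\Pi)\in\mathcal C$ is solvable. Its restriction to domains of size at most $d$ is $\mathsf{FondExist}_d(\mathcal C)$. An algorithm need only work on instances with causal graphs in $\mathcal C$, and a reduction to the problem must produce such instances.

A set $W\subseteq V$ is *closed* if it contains all in-neighbours of its members. The *projection* $\Pi{\restriction}W$ has the variables $W$, the restrictions of $\mathsf{init}$ and $\mathsf{goal}$ to $W$, and the operators $a$ with $\mathsf{eff}(a)\cap W\neq\varnothing$. These operators mention only variables in $W$, since $W$ is closed. The causal graph of the projection is the subgraph induced by $W$.

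**Lemma 3.** *If $\Pi$ is solvable and $W$ is closed, then $\Pi{\restriction}W$ is solvable.*

*Proof.* Let $(R,\rho)$ be a ranking for $\Pi$. Put $R'=\{s{\restriction}W\mid s\in R\}$, and let $\rho'(t)$ be the minimum of $\rho(s)$ over all $s\in R$ with $s{\restriction}W=t$.

Let $t\in R'$ be a non-goal state and let $s$ attain this minimum. Then $s$ is not a goal state, so the ranking provides an operator $a$ for it. Some successor of $s$ under $a$ has smaller rank, and by minimality it differs from $s$ on $W$. Hence $a$ belongs to the projection. The successors of $t$ under $a$ are the restrictions of the successors $s'$ of $s$, and $\rho'(s'{\restriction}W)\le\rho(s')$. Thus $(R',\rho')$ is a ranking. □

**Lemma 4.** *Solvability of $\Pi$ can be decided in time $\|\Pi\|^{O(k)}$, where $k=\textsf{cc-size}(CG(\Pi))$.*

*Proof.* The weakly connected components are closed sets. If $\Pi$ is solvable, so are the projections onto them. Conversely, rankings $(R_i,\rho_i)$ for these projections give the ranking $(\prod_iR_i,\sum_i\rho_i)$ for $\Pi$. Each projection has at most $\|\Pi\|^k$ states. The usual fixpoint algorithms decide solvability in time polynomial in the size of the explicit state space (Cimatti et al., 2003). □

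In particular, all our problems are in **EXPTIME**.

## 4. Basic Constructions

This section turns a deterministic computation into a planning instance with a prescribed causal graph. We first express the computation as a game on a tree. We then simulate the game by independent variables with a disjunctive goal. Finally, we use the arcs of the graph to remove the disjunction.

### 4.1 Games on Trees

The first kind of game is an alternating machine whose tape is a tree.

**Definition 5.** A *tape game* on a tree $T$ with at least two vertices has a finite set $Q$ of control states and a finite alphabet $\Gamma$. For each $v\in V(T)$, $q\in Q$ and $\sigma\in\Gamma$, it lists a family $\Delta(v,q,\sigma)$ of subsets of $\Gamma\times N(v)\times Q$.

A position consists of a symbol at every vertex, a control state and a vertex holding the head. An initial position is given. Suppose that the head is at $v$ in state $q$ and reads $\sigma$. The planner chooses $Z\in\Delta(v,q,\sigma)$ and the adversary chooses $(\sigma',u,q')\in Z$. Then $\sigma'$ is written at $v$, and the head moves to $u$ in state $q'$. A player who cannot choose loses.

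A game is *terminating* if no infinite play starts in its initial position. It is *won* if the planner has a winning strategy.

Our one-tape machines have cells $0,1,2,\dots$ and accept by halting on cell 0, in a fixed state and with a fixed symbol in that cell. A multitape machine with running time $t(n)\ge n$ can be converted into such a machine with running time $O(t(n)^2)$. The next lemma lays out the tableau game of Chandra, Kozen, and Stockmeyer (1981) on a tree.

**Lemma 6.**

1. *Let $M$ be a deterministic one-tape machine. Given a word $x$, a tree $T$ with $k\ge2$ vertices and an integer $b\ge2$, one can construct a terminating tape game on $T$ that is won if and only if $M$ accepts $x$ in fewer than $b^k$ steps. The time needed is polynomial in $|x|+k+b$, with an exponent independent of $M$.*
2. *Let $L\in\mathbf{DTIME}(2^{O(n)})$. Given a word $x$ of length $n\ge2$, one can construct in polynomial time a terminating tape game on the path with $n$ vertices that is won if and only if $x\in L$. The sets $Q$ and $\Gamma$ depend only on $L$.*

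*Proof.* 1) Let $\theta(t,i)$ be the content of cell $i$ after $t$ steps, including the state of $M$ if its head is there. Halting configurations are repeated, and we put $\theta(t,-1)=\#$. These entries lie in a finite set $\Lambda$. There is a function $\varphi$, depending only on $M$, such that
$$\theta(t+1,i)=\varphi\big(\theta(t,i-1),\theta(t,i),\theta(t,i+1)\big)\qquad(i\ge0).$$

Consider a game on triples $(t,i,\lambda)$. It starts in $(b^k-1,0,\lambda_{\rm acc})$, where $\lambda_{\rm acc}$ is the entry that signals acceptance. If $t=0$ or $i=-1$, the game ends, and the planner wins exactly when $\lambda=\theta(t,i)$. Otherwise the planner names $(\lambda_{-1},\lambda_0,\lambda_1)\in\varphi^{-1}(\lambda)$, the adversary picks $j\in\{-1,0,1\}$, and play continues from $(t-1,i+j,\lambda_j)$.

If $\lambda=\theta(t,i)$, the planner can name three correct entries. Otherwise every triple that it can name contains an incorrect entry. By induction on $t$, the planner wins exactly when $\lambda=\theta(t,i)$.

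We always have $t+i<b^k$, so $k$ digits in base $b$ suffice for each of $t$ and $i$. Number the vertices of $T$ from $0$ to $k-1$ and store the $r$th digits of both numbers at vertex $r$. Thus $|\Gamma|=b^2$.

A round needs a constant number of passes over the digits, to test whether $t=0$, to decrement $t$ and to add $j$ to $i$. A final borrow signals that $i=-1$. When $t=0$, a further pass computes $\min\{i,|x|+1\}$ by Horner's rule, truncating each intermediate result at $|x|+1$. This number determines $\theta(0,i)$.

The control state holds an element of $\Lambda$, the value $j$, the name of the pass, a carry or flag, the index of the next digit, and a number that is at most $|x|+1$. The head walks to the vertex with that index along the path in $T$, changing no symbols on the way. If it needs the same vertex twice in succession, it steps away and returns. Hence $|Q|=O(k(|x|+1))$.

A deterministic step is represented by a family containing one singleton. The choices of a round are represented by one three-element set for each member of $\varphi^{-1}(\lambda)$. The families $\{\varnothing\}$ and $\varnothing$ represent a win and a loss for the planner. The table $\Delta$ can be written down within the stated time. The game terminates because $t$ decreases in each round.

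2) Choose a one-tape machine for $L$ and a constant $b$ such that the machine halts in fewer than $b^n$ steps for all $n\ge2$. Use the same game with $k=n$, and place the digits in order along the path. A pass is now a sweep, so no index is needed in the control state.

Store $x$ on an additional track. To find $\theta(0,i)$, mark the first vertex and then advance the mark once for each decrement of $i$. If the mark would leave the path, the cell in question is blank. These routines use a number of states and symbols that depends only on the machine. □

We next distribute the head over the vertices, so that each move changes a single vertex.

**Definition 7.** A *local game* on a tree $T$ with at least two vertices gives each vertex $v$ a finite set $B(v)$ of values and an initial value. It has a set of *moves*
$$m=\big(v,\;y,\;(X_u)_{u\in N(v)},\;Y\big),\qquad y\in B(v),\quad X_u\subseteq B(u),\quad Y\subseteq B(v).$$
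The move is *legal* if $v$ has the value $y$ and each neighbour $u$ has a value in $X_u$. The planner chooses a legal move, and the adversary chooses the new value of $v$ from $Y$. A player who cannot choose loses.

The pairs $(u,X_u)$ that occur in moves of $v$ are the *tests* of $v$. The *width* of the game is the maximum, over all $v$, of $|B(v)|$ plus the number of distinct tests of $v$.

**Lemma 8.** *A terminating tape game on $T$ can be transformed in polynomial time into a terminating local game on $T$ with the same winner. Its width is bounded by a function of $|Q|$, $|\Gamma|$ and the maximum degree of $T$.*

*Proof.* A vertex $v$ has *idle* values $\sigma$, *active* values $(\sigma,q)$ and *sending* values $(\sigma,u,q)$, where $\sigma\in\Gamma$, $q\in Q$ and $u\in N(v)$. Its moves are as follows. Every neighbour that is not mentioned is required to be idle.

- *Act.* For each $Z\in\Delta(v,q,\sigma)$, move from $(\sigma,q)$ with $Y=Z$.
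- *Receive.* For each $u\in N(v)$, move from $\sigma$ to $(\sigma,q)$, provided that $u$ has a value in $\Gamma\times\{v\}\times\{q\}$.
- *Release.* Move from $(\sigma,u,q)$ to $\sigma$, provided that $u$ is active.

Represent a position of the tape game by making the vertex $v$ that holds the head active and all others idle. Only the act moves of $v$ are then legal. Suppose one of them results in $(\sigma',u,q')$. The only legal move is now for $u$ to receive $q'$. After that, the only legal move is for $v$ to release, since $u$ cannot act until $v$ is idle. The result represents the next position of the tape game. The two games therefore have the same choices and the same winner.

If $T$ has maximum degree $\delta$, the width is at most $|\Gamma|(1+|Q|+\delta|Q|)+\delta(2+|Q|)$. □

### 4.2 Synchronisation without Arcs

A *free instance over $T$* is a planning instance on the variables $V(T)$ with two special features.

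- Every operator has the form $\langle v=y\,;\,v\in Y\rangle$, so no operator mentions two variables.
- The goal is a list of *goal pairs* $(u=x,\ v=y)$, where $\{u,v\}$ is an edge of $T$. A state is a goal state if it satisfies at least one of them.

An instance, free or ordinary, *represents* a game if it has a strong solution when the game is won and is doomed otherwise. By Proposition 1, this treats both solution concepts at once. The following lemma is the central step of our lower bounds.

**Lemma 9.** *Given a terminating local game of width $w$ on $T$, one can construct in polynomial time a free instance over $T$ that represents the game and has domains of size at most $w$.*

*Proof.* The domain of $v$ consists of $B(v)$ and one new value $[u\in X]$ for each test $(u,X)$ of $v$. We call the new values *claims*. The claim $[u\in X]$ is *true* in a state $s$ if $s(u)\in X$. The initial state is the initial position of the game. Each move $(v,y,(X_u)_{u\in N(v)},Y)$ gives the operator
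$$\big\langle\, v=y\ ;\ v\in Y\cup\{[u\in X_u]\mid u\in N(v)\}\,\big\rangle .$$
It has at least one outcome, since $v$ has a neighbour. The goal pairs are $(v=[u\in X],\ u=x)$, for all claims $[u\in X]$ of $v$ and all $x\in X$. Thus a state is a goal state exactly when some variable holds a true claim. A variable that holds a claim can never change again.

*Suppose that the game is won.* The planner follows a winning strategy for as long as the adversary chooses outcomes in the sets $Y$. The planner always has a legal move and the game terminates, so the adversary must eventually choose a claim. The move just made was legal, so this claim is true.

*Suppose that the game is not won.* Since it terminates, the adversary has a winning strategy in it. During a run of the instance, the adversary maintains a play of the game that follows this strategy. Let $p$ be the last position of the play and $s$ the current state. The invariant is:

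1. every variable $v$ that does not hold a claim has $s(v)=p(v)$;
2. every claim held by a variable is false in $s$.

This holds initially. Suppose that the planner applies the operator for the move $m=(v,y,(X_u)_{u\in N(v)},Y)$. Then $s(v)=p(v)=y$, and there are two cases.

*Case 1: $s(u)\notin X_u$ for some neighbour $u$.* The adversary chooses the outcome $[u\in X_u]$ and leaves $p$ unchanged. The new claim is false. Every claim about $v$ is also false, because the value of $v$ is no longer in $B(v)$. Other claims are unaffected.

*Case 2: $s(u)\in X_u$ for all neighbours $u$.* Then no neighbour of $v$ holds a claim, so $m$ is legal in $p$ by the invariant. The adversary chooses the value in $Y$ prescribed by its strategy and extends the play accordingly. Only a neighbour of $v$ could hold a claim about $v$, so no claim that is held becomes true.

The invariant is preserved, and hence no goal state is reached. Case 1 occurs at most once for each variable. Case 2 occurs finitely often because the game terminates. The instance is therefore doomed. □

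### 4.3 Restoring an Ordinary Goal

There are two ways to replace the list of goal pairs by an ordinary goal. The first uses an in-star.

**Lemma 10.** *Let $\Sigma$ be a free instance with $k$ variables that represents a game. Adding one binary variable gives, in polynomial time, an ordinary instance that represents the game and whose causal graph is a subgraph of $S_k^{\rm in}$.*

*Proof.* Add a variable $r$ with initial value 0, and let the goal be $r=1$. For each goal pair $(u=x,v=y)$, add the operator $\langle u=x,v=y\,;\,r=1\rangle$. One of these is applicable exactly in the goal states of $\Sigma$. A strong solution of $\Sigma$ thus extends by one step. If $\Sigma$ is doomed, the same adversary strategy prevents the new operators from ever becoming applicable. □

The second works for every orientation of $T$. Each variable must point to a neighbour unless it has witnessed a goal pair itself, and no two variables may point to each other. This is possible in a tree only if there is a witness. Similar pointers are used to certify roots in distributed computing (Korman, Kutten, & Peleg, 2010).

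**Lemma 11.** *Let $\Sigma$ be a free instance over $T$ that represents a game, and let $H$ be any orientation of $T$. One can construct in polynomial time an ordinary instance that represents the game and whose causal graph is a subgraph of $H$. The domain of each variable $v$ grows by at most $|N(v)|+2$ values.*

*Proof.* Give each variable $v$ the new values $\mathsf{ok}$ and $\mathsf{done}$, and a new value $\mathsf{to}_c$ for each arc $(v,c)$ of $H$. A variable with a new value is *retired*. We keep writing $\mathsf D(v)$ for the old domain. The goal is that all variables have the value $\mathsf{done}$.

Keep the operators of $\Sigma$. For each arc $(p,c)$ of $H$, add the following operators.

- *Witness:* $\langle p=x,\,c=y\,;\,c=\mathsf{ok}\rangle$ for each goal pair $(p=x,c=y)$.
- *Point:* $\langle p=x\,;\,p=\mathsf{to}_c\rangle$ for each $x\in\mathsf D(p)$.
- *Follow:* $\langle p=z,\,c=y\,;\,c=\mathsf{ok}\rangle$ for each $y\in\mathsf D(c)$ and each value $z$ of $p$ that is either $\mathsf{ok}$ or $\mathsf{to}_{c'}$ with $c'\ne c$.

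For each variable $v$ and each new value $z\ne\mathsf{done}$, add a *finish* operator $\langle v=z\,;\,v=\mathsf{done}\rangle$. All arcs of the causal graph belong to $H$.

*Suppose that $\Sigma$ has a strong solution.* The planner follows it until a goal pair holds, say on the arc $(p,c)$, and applies the witness operator. It then retires the other variables in order of increasing distance from $c$ in $T$.

Let $v$ be the next variable, and let $u$ be its neighbour in the direction of $c$. If $(v,u)$ is an arc, a point operator sets $v=\mathsf{to}_u$. Otherwise $(u,v)$ is an arc. The value of $u$ is then $\mathsf{ok}$ or $\mathsf{to}_{u'}$, where $u'$ is nearer to $c$ than $u$ is. Thus $u'\ne v$, and a follow operator sets $v=\mathsf{ok}$. When all variables are retired, the finish operators achieve the goal.

*Suppose that $\Sigma$ is doomed.* The steps that use operators of $\Sigma$ form a run of $\Sigma$, whose last state agrees with the current state on all variables that are not retired. The adversary applies its strategy to this run. No goal pair ever holds, so no witness operator is used. There are finitely many steps with operators of $\Sigma$, and at most two other steps for each variable. All runs are therefore finite.

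Assume that such a run reaches the goal. Each variable is retired exactly once, by a point or a follow operator. Assign to the variable the arc for which that operator was introduced. A tree has fewer edges than vertices, so some arc $(p,c)$ is assigned to both its ends.

Then $p$ was retired with the value $\mathsf{to}_c$, so the only new values that it ever takes are $\mathsf{to}_c$ and $\mathsf{done}$. But $c$ was retired by a follow operator that requires $p$ to have some other new value. This is a contradiction, so the instance is doomed. □

We can now combine the constructions. The last step, which supplies unused arcs, is a variant of Lemma 17 of Bäckström and Jonsson (2013).

**Proposition 12.** *Suppose we are given a terminating tape game on a tree $T$ with $k$ vertices, a directed graph $G$, and a subgraph of $G$ that is an orientation of $T$ or a copy of $S_k^{\rm in}$. One can construct in polynomial time an instance $\Pi$ with $CG(\Pi)=G$ that represents the game. Every operator has at most 2 preconditions and affects one variable. The domain sizes are bounded by a function of $|Q|$, $|\Gamma|$ and the maximum degree of $T$.*

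*Proof.* Apply Lemmas 8 and 9, followed by Lemma 10 or Lemma 11. For each remaining vertex of $G$, add a variable with one value and no goal. Then add a new value $\star$ to every domain, and add the operator $\langle u=\star\,;\,v=\star\rangle$ for every arc $(u,v)$ of $G$. The causal graph is now $G$. No variable can be the first to take the value $\star$, so the added operators occur in no run. □

**Corollary 13.** *There is a constant $c_0$ such that the following holds for every deterministic one-tape machine $M$. Given a word $x$, a directed graph $G$ with $k=\textsf{cc-size}(G)\ge2$ and an integer $b\ge2$, one can construct in time $O((|x|+\|G\|+b)^{c_0})$ an instance with causal graph $G$ that is solvable if and only if $M$ accepts $x$ in fewer than $b^k$ steps.*

*Proof.* Take a spanning tree of a largest component of $U(G)$, and choose an arc of $G$ for each of its edges. Apply Lemma 6(1) and Proposition 12. □

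All our lower bounds use Proposition 12. They therefore hold even when every operator has at most 2 preconditions and affects one variable.

## 5. Tractable Graph Classes

We need unary languages that are hard on almost every input. The following lemma is a simple form of the almost-everywhere time hierarchy theorem (cf. Geske, Huynh, & Seiferas, 1991). Fix a standard enumeration $M_1,M_2,\dots$ of the deterministic multitape machines, such that $t$ steps of $M_e$ can be simulated in time polynomial in $e$, $t$ and the input length.

**Lemma 14.** *There is an integer $c_1\ge 1$ with the following property. Let $f$ be a nondecreasing function on the positive integers that is computable in time polynomial in $n$. Then there is a language $L_f\subseteq\{1\}^*$ such that:*

1. *some one-tape machine decides $L_f$ in fewer than $n^{c_1f(n)}$ steps for all large $n$;*
2. *every machine that decides $L_f$ takes more than $n^{f(n)}$ steps on $1^n$ for all large $n$.*

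*Proof.* We define $L_f$ in stages $n=1,2,\dots$. At stage $n$, find the least uncancelled index $e\le n$ such that $M_e$ halts on $1^n$ within $n^{f(n)}$ steps. Cancel $e$, and put $1^n$ in $L_f$ exactly when $M_e$ rejects it. If there is no such index, leave $1^n$ out.

Running the first $n$ stages takes at most $n^2$ simulations of at most $n^{f(n)}$ steps each. It also requires the values $f(1),\dots,f(n)$. For large $n$ these can be computed in at most $n^{3f(n)}$ steps, since $f$ either tends to infinity or is eventually constant. This proves the first property, with a constant $c_1$ independent of $f$.

If $M_e$ decides $L_f$, then $e$ is never cancelled. From some stage $n\ge e$ onwards, no smaller index is cancelled either. At each of these stages, $M_e$ must exceed the time bound. □

We can now prove the first main theorem.

**Theorem 15.** *Let $\mathcal C$ be any class of directed graphs. Then $\mathsf{FondExist}(\mathcal C)$ is solvable in polynomial time if and only if $\textsf{cc-size}(\mathcal C)$ is bounded.*

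*Moreover, there is a constant $\varepsilon>0$ such that the following holds for every directed graph $G$. If solvability of instances with causal graph $G$ can be decided in time $O(\|\Pi\|^e)$, where $e\ge1$, then $e\ge\varepsilon\cdot\textsf{cc-size}(G)$.*

*Proof.* Bounded components give polynomial time by Lemma 4. The converse follows from the second statement, which we prove with $\varepsilon=1/(c_0c_1)$. We may assume that $c_0\ge1$ and that $k=\textsf{cc-size}(G)\ge2$.

Apply Lemma 14 to the constant function $f(n)=k$, and let $M$ be the resulting one-tape machine. On input $1^n$, apply Corollary 13 with the fixed graph $G$ and $b=n^{c_1}$. This takes time $O(n^{c_0c_1})$. Since $b^k=n^{c_1k}$, the resulting instance is, for all large $n$, solvable exactly when $1^n\in L_f$.

Run the assumed algorithm on this instance, and treat the finitely many small $n$ by a table. This decides $L_f$ in time $O(n^{c_0c_1e})$. Lemma 14(2) gives $c_0c_1e\ge k$. □

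Each application of this argument uses a single fixed graph. The class $\mathcal C$ may therefore be arbitrarily sparse, and it need not be computably enumerable.

## 6. EXPTIME-Hard and Intermediate Classes

We next determine how hard the classes with unbounded components are.

**Definition 16.** A *growth function* is an unbounded nondecreasing function $f$ on the positive integers that is computable in time polynomial in $n$. We put
$$\mathbf T[f]=\bigcup_{c\ge1}\mathbf{DTIME}\big(n^{c\,f(n^c)}\big).$$
An *$f$-generator* for $\mathcal C$ is a polynomial-time algorithm that, for some $\delta>0$ and all large $n$, maps $1^n$ to a graph $G_n\in\mathcal C$ with $\textsf{cc-size}(G_n)\ge\delta f(n)$.

The function $f(n)=n$ gives $\mathbf T[f]=\mathbf{EXPTIME}$. A function $f(n)=\Theta(\log^j n)$ gives $\mathbf{DTIME}(2^{O(\log^{j+1}n)})$.

**Theorem 17.** *Let $\mathcal C$ be any class of directed graphs and let $f$ be a growth function.*

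1. *$\mathsf{FondExist}(\mathcal C)$ is $\mathbf T[f]$-hard if and only if $\mathcal C$ has an $f$-generator.*
2. *If there is an integer $c$ such that $\textsf{cc-size}(G)\le c\,f(|V(G)|^c)$ for all $G\in\mathcal C$, then $\mathsf{FondExist}(\mathcal C)$ is in $\mathbf T[f]$.*

*Proof.* 1) *If:* Let $L\in\mathbf T[f]$. For some integer $c$, a one-tape machine decides $L$ in fewer than $n^{cf(n^c)}$ steps for all large $n$. Given a long word $x$ of length $n$, run the generator on $1^{n^c}$. It returns a graph $G\in\mathcal C$ with
$$k=\textsf{cc-size}(G)\ge\delta f(n^c)\ge2.$$
Put $b=n^{\lceil c/\delta\rceil}$, so that $b^k\ge n^{cf(n^c)}$. Corollary 13 gives, in polynomial time, an instance with causal graph $G$ that is solvable exactly when $x\in L$. The finitely many short words are mapped to a fixed solvable or a fixed unsolvable instance, both of which exist by the same corollary.

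*Only if:* The language $L_f$ of Lemma 14 is in $\mathbf T[f]$, so it reduces to $\mathsf{FondExist}(\mathcal C)$. Let $\Pi_n$ be the image of $1^n$ under the reduction, and let $k_n=\textsf{cc-size}(CG(\Pi_n))$. The reduction followed by the algorithm of Lemma 4 decides $L_f$. On input $1^n$ it takes at most $n^{ak_n}$ steps, for some constant $a$ and all large $n$.

Lemma 14(2) now gives $ak_n>f(n)$ for all large $n$. Hence the map $1^n\mapsto CG(\Pi_n)$ is an $f$-generator for $\mathcal C$.

2) Reject any instance whose causal graph violates the inequality, and apply Lemma 4 to the others. □

The case $f(n)=n$ gives the exact borderline between the hard and the intermediate classes.

**Corollary 18.** *Exactly one of the following holds for each class $\mathcal C$ of directed graphs.*

1. *The components are bounded, and $\mathsf{FondExist}(\mathcal C)$ is solvable in polynomial time.*
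2. *A graph in $\mathcal C$ with a component of size at least $n$ can be computed in time polynomial in $n$, and $\mathsf{FondExist}(\mathcal C)$ is **EXPTIME**-complete.*
3. *Neither condition on $\mathcal C$ holds, and $\mathsf{FondExist}(\mathcal C)$ is neither solvable in polynomial time nor **EXPTIME**-hard.*

*Proof.* Combine Theorems 15 and 17. The factor $\delta$ can be removed by running the generator on a proportionally longer input. □

The third case includes every class with unbounded components of size $|V(G)|^{o(1)}$. Such classes can be very simple. Fix $j\ge1$ and take, for each large $n$, a directed path on $\lceil\log n\rceil^j$ vertices, padded with isolated vertices to $n$ vertices in total. By Theorem 17, planning for this class is complete for $\mathbf{DTIME}(2^{O(\log^{j+1}n)})$.

We can also compare two classes directly. Let $g_{\mathcal C}(n)$ be the largest component size among the graphs in $\mathcal C$ with at most $n$ vertices, or 1 if there is no such graph. Call $\mathcal C$ *constructible* if, for all large $n$, a graph attaining this maximum can be computed in time polynomial in $n$.

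**Corollary 19.** *Let $\mathcal C$ and $\mathcal D$ be constructible classes with unbounded components. Then $\mathsf{FondExist}(\mathcal C)$ is $\mathbf T[g_{\mathcal C}]$-complete. It reduces to $\mathsf{FondExist}(\mathcal D)$ if and only if $g_{\mathcal C}(n)\le c\,g_{\mathcal D}(n^c)$ for some integer $c$ and all large $n$.*

*Proof.* Constructibility makes $g_{\mathcal C}$ a growth function and provides a $g_{\mathcal C}$-generator for $\mathcal C$. Theorem 17 thus gives completeness. It follows that a reduction exists exactly when $\mathcal D$ has a $g_{\mathcal C}$-generator. The output of such a generator has polynomially many vertices, which implies the inequality. Conversely, if the inequality holds, computing a graph that attains $g_{\mathcal D}(n^c)$ is such a generator. □

Finally, suppose that each operator has a rational probability distribution on its outcomes, with all probabilities positive. Let $\mathsf{MaxProb}(\mathcal C)$ be the problem of deciding, for such an instance with causal graph in $\mathcal C$, whether some policy reaches the goal with at least a given rational probability.

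**Corollary 20.** *Theorems 15 and 17 and Corollaries 18 and 19 also hold for $\mathsf{MaxProb}$.*

*Proof.* Probability 1 can be achieved exactly when there is a strong cyclic solution. Corollary 13 therefore applies, with uniform distributions. It remains to prove the analogue of Lemma 4.

Let $P_i$ map each state of the $i$th component to its optimal goal probability. Solving the components one after another achieves the probability $\prod_iP_i$. No policy does better, because this product equals 1 on goal states and no operator increases it in expectation. Each $P_i$ can be computed by linear programming (Puterman, 1994) in time $\|\Pi\|^{O(k)}$, where $k$ is the size of the largest component. □

## 7. Bounded Domains

The shape of a component has played no role so far. It does matter when the domains are bounded, and the relevant parameter is
$$\mu(G)=\max\{\textsf{in-deg}(G),\ \textsf{upath-length}(G)\}.$$
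This is the parameter $\tau$ of Bäckström and Jonsson (2013) with the outdegree left out. Classes with bounded $\mu$ may contain cycles and arbitrarily large components.

### 7.1 Preparatory Results

We first show that, when $\mu$ and the domain size are bounded, unsolvability is always visible in a small projection. Write $\Pi\preceq\Pi'$ if $\Pi$ is, up to renaming variables and values, the projection of $\Pi'$ onto a closed set.

A quasi-order is a *well-quasi-order* if every infinite sequence $x_1,x_2,\dots$ has indices $i<j$ with $x_i\le x_j$. Higman's (1952) lemma states that the finite sequences over a well-quasi-order are well-quasi-ordered, where one sequence is below another if it is termwise below a subsequence of it. The next proof adapts the argument behind Ding's (1992) theorem on graphs without long paths.

**Lemma 21.** *For all $d$ and $\ell$, the relation $\preceq$ is a well-quasi-order on the instances with domains of size at most $d$ and $\mu(CG(\Pi))\le\ell$.*

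*Proof.* Rename the values so that each domain is an initial segment of $\{1,\dots,d\}$. For each variable $v$, put $p_0(v)=v$ and list its in-neighbours as $p_1(v),\dots,p_r(v)$, where $r\le\ell$. An operator $a$ with $v\in\mathsf{eff}(a)$ mentions only these variables.

The *type* of $v$ consists of $r$, the domain of $v$, its initial value, its goal value if it has one, and the set of operators that affect $v$, with each variable $p_i(v)$ replaced by the index $i$. There are finitely many types.

Take a depth-first search forest $F$ of $U(CG(\Pi))$. Its depth is at most $\ell$, and every edge of $U(CG(\Pi))$ joins a vertex to one of its ancestors in $F$. Label each vertex $v$ with its type and with the following data for each proper ancestor $w$, listed by the depth of $w$:

- the index $i$ with $w=p_i(v)$, if there is one;
- the index $i$ with $v=p_i(w)$, if there is one.

There are finitely many labels.

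An *embedding* between two labelled forests is an injective map that preserves labels, sends roots to roots, and sends the children of a vertex to children of its image. Labelled forests of bounded depth are well-quasi-ordered by embedding. This follows by induction on the depth. A tree consists of one of finitely many root labels and a forest of smaller depth, and a forest is a finite sequence of trees, to which Higman's lemma applies.

It remains to show that an embedding $h$ of the forest of $\Pi$ into the forest of $\Pi'$ implies $\Pi\preceq\Pi'$. The map $h$ preserves depths, and it sends the ancestor of $v$ at a given depth to the ancestor of $h(v)$ at that depth. We claim that
$$h(p_i(v))=p_i(h(v))\qquad\text{for all }v\text{ and }i.$$
This is trivial for $i=0$. If $p_i(v)$ is a proper ancestor of $v$, the relation between the two is recorded in the label of $v$. If it is a proper descendant, the relation is recorded in the label of $p_i(v)$. In both cases $h$ preserves it.

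Since $v$ and $h(v)$ have the same type, $h(v)$ has no further in-neighbours. The image of $h$ is therefore closed. Equality of types also shows that $h$ preserves domains, initial values and goals, and that it maps the operators affecting $v$ onto those affecting $h(v)$. Thus $h$ identifies $\Pi$ with the projection of $\Pi'$ onto its image. □

**Theorem 22.** *For all $d$ and $\ell$ there is a constant $K$ with the following property. Let $\Pi$ have domains of size at most $d$, and let $\mu(CG(\Pi))\le\ell$. Then $\Pi$ is solvable if and only if $\Pi{\restriction}W$ is solvable for every closed set $W$ with $|W|\le K$. Solvability of such instances can therefore be decided in polynomial time.*

*Proof.* Call an instance within these bounds *critical* if it is unsolvable but all its projections onto proper closed subsets are solvable. Suppose that there were an infinite sequence of critical instances with strictly increasing numbers of variables. By Lemma 21, one of them would be a projection of a later one onto a proper closed subset, which is impossible. Hence there is a bound $K$ on the number of variables in a critical instance.

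If $\Pi$ is unsolvable, choose a minimal closed set $W$ such that $\Pi{\restriction}W$ is unsolvable. This projection satisfies the same bounds, and its closed sets are closed in $\Pi$. It is therefore critical, so $|W|\le K$. The other direction is Lemma 3.

The algorithm examines the $O(|V|^K)$ closed sets of size at most $K$. Each projection has at most $d^K$ states. □

In the terminology of heuristic search, projections onto patterns of constant size detect every unsolvable state of these instances.

The lower bound needs one more ingredient. A subgraph-closed class may contain polypaths of every length without our being able to compute their orientations. We supply the orientation as advice, and use a standard diagonalisation against short advice (cf. Homer & Mocas, 1995).

**Lemma 23.** *Some binary language in $\mathbf{DTIME}(2^{O(n)})$ cannot be decided in polynomial time with $n$ bits of advice for the inputs of length $n$.*

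*Proof.* For each length $n\ge1$, start with all pairs $(e,\alpha)$ such that $e\le n$ and $\alpha\in\{0,1\}^n$. There are fewer than $2^{2n}$ of them. A pair *accepts* $x$ if $M_e$ accepts $(x,\alpha)$ within $2^n$ steps.

Process the first $2n$ words $x$ of length $n$ in lexicographic order. Put $x$ in the language exactly when fewer than half of the remaining pairs accept it, and then discard the pairs that are wrong about $x$. Leave all other words out of the language.

Each word eliminates at least half of the remaining pairs, so no pair survives. The procedure takes time $2^{O(n)}$. A polynomial-time machine with correct advice would give a surviving pair for every large $n$. □

### 7.2 The Main Theorem

We can now show that Theorem 22 covers all tractable classes with either closure property.

**Theorem 24.** *There is a constant $d_0$ such that the following holds for every $d\ge d_0$ and every class $\mathcal C$ of directed graphs that is subgraph-closed or SP-closed.*

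1. *$\mathsf{FondExist}_d(\mathcal C)$ is solvable in polynomial time if and only if $\mu(\mathcal C)$ is bounded.*
2. *If $\mathcal C$ is SP-closed and $\mu(\mathcal C)$ is unbounded, then $\mathsf{FondExist}_d(\mathcal C)$ is **EXPTIME**-complete.*

*Proof.* If $\mu(\mathcal C)$ is bounded, Theorem 22 applies. It remains to prove the lower bounds.

Let $L_1\in\mathbf{DTIME}(2^{O(n)})$ be **EXPTIME**-complete; such a language exists by padding. Let $L_2$ be the language of Lemma 23. Apply Lemma 6(2) and Proposition 12 to these two languages. The games are played on paths, so the degree is at most 2, and we obtain a constant $d_0$ with the following property.

> (∗) Let $L\in\{L_1,L_2\}$. Given a word $x$ of length $n\ge2$ and a graph $G$ that is either $S_n^{\rm in}$ or a polypath with $n$ vertices, one can construct in polynomial time an instance with causal graph $G$ and domains of size at most $d_0$ that is solvable if and only if $x\in L$.

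Suppose that $\mu(\mathcal C)$ is unbounded. At least one of the following cases applies.

*Case 1: $\textsf{in-deg}(\mathcal C)$ is unbounded.* Under either closure property, $\mathcal C$ contains $S_n^{\rm in}$ for every $n$. Applying (∗) to $L_1$ shows that the problem is **EXPTIME**-hard.

*Case 2: $\textsf{upath-length}(\mathcal C)$ is unbounded and $\mathcal C$ is SP-closed.* We argue as in Lemma 13 of Bäckström and Jonsson (2013). The class contains arbitrarily long polypaths. If their directed subpaths have unbounded length, then $\mathcal C$ contains all directed paths. Otherwise the polypaths change direction arbitrarily often. Contracting each maximal directed subpath to one arc then gives arbitrarily long fences, so $\mathcal C$ contains all fences. Either way, a polypath in $\mathcal C$ with $n$ vertices can be computed in polynomial time. Applying (∗) to $L_1$ again gives **EXPTIME**-hardness.

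*Case 3: $\textsf{upath-length}(\mathcal C)$ is unbounded and $\mathcal C$ is subgraph-closed.* For each $n$, the class contains a polypath with $n$ vertices, which is described by $n-1$ bits. Use these bits as advice. By (∗), a polynomial-time algorithm for $\mathsf{FondExist}_d(\mathcal C)$ would decide $L_2$ in polynomial time with $n$ bits of advice. This contradicts Lemma 23.

In the first two cases, polynomial time is excluded because $\mathbf P\ne\mathbf{EXPTIME}$. Membership in **EXPTIME** follows from Lemma 4. □

## 8. Discussion

Bäckström and Jonsson (2013) derive their hardness theorems from four families: in-stars, out-stars, directed paths and fences. Under nondeterminism, all four are **EXPTIME**-complete when the domains are unrestricted. With a sufficiently large constant bound on the domains, only the out-stars become tractable. In particular, the classical algorithm for polytrees of bounded depth and bounded domain size (Bäckström et al., 2018b) has no polynomial-time counterpart for FOND planning, even at depth one.

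Our lower bounds depend on the adversary's choice of outcomes, and they do not remove the assumptions from the classical theorems. They also concern exact goal probabilities. The simulation can end in a true claim at every step, so the probability of failure in an unsolvable instance may be extremely small. We make no claim about approximating that probability.

We have not tried to minimise the constant $d_0$, but it must be at least 3. If the variables are binary and the causal graph is acyclic, an operator can only flip one variable or leave the state unchanged. An application that may do either is useless in a strong solution, and it is as good as a deterministic flip in a strong cyclic one. The problem thus reduces to classical planning, which is tractable for binary polypaths (Brafman & Domshlak, 2003). The classification for domain sizes below $d_0$ remains open, as does the bounded-domain classification without a closure property.

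Finally, the proof of Theorem 22 shows that the constant $K$ exists but gives no way of computing it. Even for an out-star, bounding $K$ means bounding the number of identical sinks that can be needed to defeat the planner. This resembles the cut-off problem in population control (Bertrand, Dewaskar, Genest, Gimbert, & Godbole, 2019). An explicit bound would turn the theorem into a single algorithm for all values of $d$ and $\ell$.
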